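# Exact and More Powerful Tests for Coefficient Randomness in Autoregressions with an Unknown Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishi (2023) derived the local power of three pivotal tests for coefficient randomness in a local-to-unity autoregression whose mean root $\rho$ is known, and treated unknown $\rho$ by a Bonferroni step. We construct tests that do not use $\rho$ and have level $\alpha$ in finite samples, for every real $\rho$ and every distribution of the i.i.d. disturbances. Under Nishi's local alternatives, the exact t test has the limiting power of the infeasible t test. If the disturbances have zero skewness, the exact Wald test is strictly more powerful than the infeasible Wald test at every such alternative. For smooth skewed distributions we prove that no valid test can match the infeasible Wald test. For any skewness, we give a test with the limiting null rejection probability of the Bonferroni–Wald test and strictly greater power. When the coefficient is asymptotically homoskedastic given the disturbance, an estimated score raises power further for every non-Gaussian distribution with slightly more than four moments. The efficiency factor is 35 for $\chi^2(10)$ disturbances and infinite for $\chi^2(1)$ disturbances.

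## 1 Introduction

The random-coefficient autoregression of Nicholls and Quinn (1982) is
$$y_t=(\rho+\omega v_t)y_{t-1}+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where $v_t$ has mean zero and unit variance and may be correlated with $\varepsilon_t$. We study tests of $H_0:\omega=0$. The root $\rho$ and the distribution $F$ of $\varepsilon_t$ are nuisance parameters.

Lee (1998) gave a locally best invariant test for the stationary case, and Nagakura (2009) extended it to $\rho=1$. We call it the LN test. Akharif and Hallin (2003) obtained semiparametrically efficient tests under stationarity. The randomized test of Horváth and Trapani (2019) covers stationary and nonstationary series. McCabe and Smith (1998) and Nishi and Kurozumi (2022) studied local power at $\rho=1$. All of this theory is asymptotic.

The closest work is Nishi (2023), which takes
$$\rho_T=1+a/T,\qquad \omega_T=c/T^{3/4},\qquad \mathrm{Corr}(\varepsilon_t,v_t)=q/T^{1/4}.\tag{2}$$
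Its main result, Theorem 3, gives the limits under (2) of a modified LN statistic, an augmented t statistic and an augmented Wald statistic. Their null limits are free of $\psi=\mathrm{Corr}(\varepsilon_t,\varepsilon_t^2)$, but all three use the true $\rho_T$. For unknown $\rho_T$, Nishi follows Campbell and Yogo (2006) and minimizes the Wald statistic over a confidence set for $a$, whose level is calibrated by simulation. This is the Bonferroni–Wald test.

We improve on these results in four ways.

1. **Unknown root and exact level.** Our main result, Theorem 3 below, gives tests of level $\alpha$ for every $T$, every $\rho\in\mathbb R$ and every $F$. The exact t test loses no local power against the infeasible t test. If $\psi=0$, the same holds for the LN test, and the exact Wald test is strictly more powerful than the infeasible one.
2. **Greater power for every $\psi$.** Both the infeasible Wald test and the Bonferroni–Wald test are strictly dominated at every alternative (2) with $c\ne0$ (Theorems 2 and 4).
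3. **Adaptation.** If $\mathbb E[v_t^2\mid\varepsilon_t]$ is asymptotically constant, an estimated score increases the power of all these tests unless $F$ is normal. The finite-sample level is unaffected.
4. **Sharpness.** For smooth $F$ with $\psi\neq0$, no test that is valid for unknown $a$ matches the infeasible Wald test. The efficiency constant in item 3 cannot be increased (Theorem 5).

Several ingredients are classical. Maximizing over a nuisance parameter to obtain an exact test follows Berger and Boos (1994) and Dufour (2006). For autoregressive applications see Dufour and Kiviet (1998), Dufour and Luger (2017) and Picchetti (2026). Permuting an asymptotically pivotal statistic is as in Chung and Romano (2013). The score $f''/f$ is the usual score for parameter heterogeneity (Chesher, 1984; Akharif and Hallin, 2003), and Akharif et al. (2020) found large gains from non-Gaussian scores in random-coefficient regression. We estimate it by the integration-by-parts device of Cox (1985). Improving a test conditionally on part of the data goes back to Matthes and Truax (1967), and least favorable submodels to Stein (1956). The main task here is to show that a critical value maximized over the whole real line costs no local power, although $a$ cannot be estimated consistently.

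Section 2 introduces the statistics and compares them with Nishi's when $\rho_T$ is known. Section 3 treats unknown $\rho_T$. Section 4 gives the upper bounds and Section 5 concludes. Proofs are in the appendices.

## 2 The Case of Known $\rho_T$

### 2.1 The benchmark

The asymptotic results use two assumptions.

**Assumption 1.** For each $T$, the pairs $(\varepsilon_t,v_t)$ are i.i.d. and independent of $y_0$, with $\mathbb Ev_t=0$, $\mathbb Ev_t^2=1$ and $\sup_T\mathbb Ev_t^4<\infty$. The law $F$ of $\varepsilon_t$ does not depend on $T$. It has mean zero, variance $\sigma^2$, a finite fourth moment and at least three support points. Also $y_0=o_p(T^{1/2})$.

**Assumption 2.** $\rho_T=1+a/T$, $\;T^{3/2}\omega_T^2\to\gamma\in[0,\infty)$ and $T\omega_T\mathbb E[\varepsilon_tv_t]\to\delta\in\mathbb R$.

Design (2) has $\gamma=c^2$ and $\delta=cq\sigma$. Nishi assumes eight moments of $v_t$. Assumption 2 also covers a fixed correlation with $\omega_T=O(1/T)$.

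Put $\eta_t=\varepsilon_t^2-\sigma^2$, $\sigma_\eta^2=\mathbb E\eta_t^2$ and $\sigma_\perp^2=\sigma_\eta^2(1-\psi^2)$. The support condition says exactly that $\sigma_\perp>0$, which Nishi's statistics also need.

Let $W$ be a standard Brownian motion and let $dJ=aJ\,dr+dW$ with $J(0)=0$. In $L^2[0,1]$, with norm $\|\cdot\|$, let $\tilde J=J-\int J$ and let $Q$ be the residual of $J^2$ on $(1,J)$. Set
$$\bar e_1=\tilde J/\|\tilde J\|,\qquad \bar e_2=Q/\|Q\|,\qquad \tau=\int\bar e_1\,dW .$$
Let $N_1,N_2$ be independent standard normal variables, independent of $W$. Define
$$\mu_1=\frac{2\sigma\delta\|\tilde J\|+\gamma\sigma^2\int\bar e_1J^2}{\sigma_\perp},\qquad \mu_2(I)=\tfrac12\gamma\sigma^2\|Q\|\sqrt I,\qquad I_0=\frac4{\sigma_\perp^2}.$$

In the sample, apply Gram–Schmidt to the vectors $(1)_t$, $(y_{t-1})_t$, $(y_{t-1}^2)_t$ in $\mathbb R^T$, and call the last two unit vectors $e_1,e_2$. For a hypothesized root $\bar\rho$, let $z_t(\bar\rho)=y_t-\bar\rho y_{t-1}$ and
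$$z_t^{2*}(\bar\rho)=\frac{z_t^2(\bar\rho)-\hat\sigma_\eta\hat\psi z_t(\bar\rho)/\hat\sigma}{(1-\hat\psi^2)^{1/2}},\qquad Z_j^*(\bar\rho)=\frac{e_j^\top z^{2*}(\bar\rho)}{\hat\sigma_*}.$$
Here $\hat\sigma,\hat\sigma_\eta,\hat\psi$ are the moment estimators computed from $z(\bar\rho)$, and $\hat\sigma_*^2$ is the residual variance in the regression of $z_t^{2*}(\bar\rho)$ on $(1,y_{t-1},y_{t-1}^2)$.

Nishi's modified t and Wald statistics are $Z_2^*$ and $Z_1^{*2}+Z_2^{*2}$, evaluated at $\rho_T$. Up to a factor tending to one, the modified LN statistic is $\kappa_1Z_1^*+\kappa_2Z_2^*$. Here $(\kappa_1,\kappa_2)$ is the unit vector proportional to $(\sum e_{1t}y_{t-1}^2,\sum e_{2t}y_{t-1}^2)$, so $\kappa_2>0$. Nishi's Theorem 3 says that the three limits are obtained by replacing $(Z_1^*,Z_2^*)$ with $(N_1+\mu_1,N_2+\mu_2(I_0))$.

### 2.2 Statistics that do not involve $\rho_T$

Fix a sequence $(\vartheta_j)$ dense in $(0,\infty)$ with $\vartheta_j\le j$. For $k\ge0$ let
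$$G(x)=(x^2,\cos\vartheta_1x,\sin\vartheta_1x,\dots,\cos\vartheta_kx,\sin\vartheta_kx)^\top .$$
For $x\in\mathbb R^T$, let $G_t^\perp(x)$ be the residual in the regression of $G(x_t)$ on $(1,x_t)$. Define
$$V(x)=\frac1T\sum_t G_t^\perp G_t^{\perp\top},\qquad d(x)=\frac1T\sum_t G''(x_t),\qquad b(x)=(V(x)+\Lambda_k)^{-1}d(x),$$
where $\Lambda_k=\mathrm{diag}(0,1/k,\dots,1/k)$ and $\Lambda_0=0$. The standardized scores are
$$u_t(x)=b^\top G_t^\perp\big/(b^\top Vb)^{1/2}.$$

Let $\hat z$ be the least squares residuals of $y_t$ on $(1,y_{t-1})$, and let $\hat s_\eta^2$ be the sample variance of the $\hat z_t^2$. Our basic statistics are
$$Z_1=\sum_t e_{1t}\hat z_t^2\big/\hat s_\eta,\qquad Z_2=\sum_t e_{2t}u_t(\hat z).$$
A statistic is set to zero whenever it is undefined. The *quadratic version* uses $k=0$. The *adaptive version* uses $k=k_T\to\infty$ with $k_T=O(\log T)$. All asymptotic statements about the adaptive version, and only those, are made under a further assumption.

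**Assumption 3.** For some $\nu>0$, $\mathbb E|\varepsilon_t|^{4+\nu}<\infty$ and, unless $\omega_T\equiv0$, $\;\mathbb E\big|\mathbb E[v_t^2\mid\varepsilon_t]-1\big|=O(T^{-\nu})$.

Under (2), the second condition holds when $v_t$ is a linear combination of $\varepsilon_t$ and an independent variable, as it is for a jointly normal pair.

The gain from adaptation is measured by
$$I(F)=\sup_g\big\{2\,\mathbb Eg''(\varepsilon_t)-\mathbb Eg^\perp(\varepsilon_t)^2\big\}.$$
The supremum is over finite linear combinations $g$ of $x^2$, $\cos\vartheta_jx$ and $\sin\vartheta_jx$, and $g^\perp$ is the residual of $g$ on $(1,x)$ in $L^2(F)$.

**Proposition 1.** *Let $F$ be as in Assumption 1.*

*(a) $I(F)<\infty$ if and only if $F$ has a density $f$ with a locally absolutely continuous derivative and $\int_{f>0}(f'')^2/f<\infty$. In that case $I(F)$ equals this integral.*

*(b) $I(F)\ge I_0$, with equality if and only if $F$ is normal.*

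For a centered gamma law with shape $p>4$, direct integration gives
$$\frac{I(F)}{I_0}=\frac{p(p+1)(p+2)}{(p-2)(p-3)(p-4)},$$
and $I(F)=\infty$ for $p\le4$. For the $\chi^2(10)$ and $\chi^2(1)$ disturbances in Nishi's simulations, the ratios are $35$ and $\infty$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$Z_2=Z_2^\circ+\tfrac12K_T\,\omega_T^2\sum_te_{2t}y_{t-1}^2 ,$$
*where $K_T\to_p\sqrt{I_0}$ in the quadratic version, and $P(K_T\ge\sqrt I)\to1$ for every $0\le I<I(F)$ in the adaptive version. Jointly with $T^{-1/2}y_{\lfloor T\cdot\rfloor}\Rightarrow\sigma J$, and for any finitely many $\bar a$,*
$$Z_2^\circ\Rightarrow N_2,\qquad \omega_T^2\sum_te_{2t}y_{t-1}^2\Rightarrow\gamma\sigma^2\|Q\|,\qquad Z_1\Rightarrow\psi\tau+\sqrt{1-\psi^2}\,(N_1+\mu_1),$$
$$Z_1^*(1+\bar a/T)\Rightarrow N_1+\mu_1+\frac{\psi(\bar a-a)}{\sqrt{1-\psi^2}}\|\tilde J\| .$$
*Moreover, $Z_2^*(1+\bar a/T)$ differs from the quadratic version of $Z_2$ by $o_p(1)$.*

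An error in the root therefore affects only the first coordinate. Nishi (2023, Section 3) states that the modified statistics lose their pivotal limits when $\rho_T$ is estimated. Theorem 1 shows that the t statistic is an exception.

### 2.3 Power comparison

The drift $\mu_2$ is nonnegative, a fact that $Z_2^{*2}$ does not use. We replace the square by
$$\Psi(z)=\Big[\Phi^{-1}\Big(\frac{1+\Phi(z)}2\Big)\Big]^2 .$$
This function is strictly increasing, and $\Psi(N_2)\sim\chi^2(1)$. Define
$$H_{\rm t}(z_1,z_2)=z_2,\qquad H_{\rm LN}(z_1,z_2)=\kappa_1z_1+\kappa_2z_2,\qquad H_{\rm W}(z_1,z_2)=z_1^2+\Psi(z_2).$$
Fix $\alpha\in(0,1)$. Let $cv$ be $n_\alpha=\Phi^{-1}(1-\alpha)$ for $H_{\rm t}$ and $H_{\rm LN}$, and the upper $\alpha$ quantile $\chi_\alpha$ of $\chi^2(2)$ for $H_{\rm W}$. With $\kappa_1,\kappa_2$ replaced by their limits, put
$$\Pi_H(I)=P\{H(N_1+\mu_1,\,N_2+\mu_2(I))>cv\},\qquad \Pi_H(\infty)=\lim_{I\to\infty}\Pi_H(I).$$
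Nishi's infeasible t and LN tests have limiting powers $\Pi_{\rm t}(I_0)$ and $\Pi_{\rm LN}(I_0)$. The infeasible Wald test has limiting power
$$\Pi_{\rm W}^*=P\{(N_1+\mu_1)^2+(N_2+\mu_2(I_0))^2>\chi_\alpha\}.$$

We say that a test *attains* $\Pi_H$ if its rejection probability

- tends to $\alpha$ when $\omega_T\equiv0$;
- tends to $\Pi_H(I_0)$ in the quadratic version;
- has lower limit at least $\Pi_H(I(F))$ in the adaptive version.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $H$ be any of the three functions.*

*(a) The test that rejects when $H(Z_1^*(\rho_T),Z_2)>cv$ attains $\Pi_H$.*

*(b) If $\gamma>0$, then $\Pi_{\rm W}(I_0)>\Pi_{\rm W}^*$, the function $\Pi_H$ is strictly increasing, and $\Pi_H(\infty)=1$. If $\gamma=0$, then $\Pi_{\rm W}(I_0)=\Pi^*_{\rm W}$ and $\Pi_H$ is constant.*

When $I(F)=\infty$, the adaptive tests are thus consistent against alternatives (2) at which Nishi's tests have limiting power below one.

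## 3 The Case of Unknown $\rho_T$

### 3.1 Exact tests

Let $S=H(Z_1,Z_2)$, which is a function of the series alone. Its critical value is computed in three steps.

**Step 1.** For $\bar\rho\in\mathbb R$ and a permutation $\pi$ of $\{1,\dots,T\}$, rebuild the series by
$$y_0^\pi=y_0,\qquad y_t^\pi=\bar\rho y_{t-1}^\pi+z_{\pi(t)}(\bar\rho).$$
Let $cv_\beta(\bar\rho)$ be the smallest number that $S(y^\pi)$ exceeds for at most a fraction $\beta$ of the permutations.

**Step 2.** With $z_t=z_t(\bar\rho)$, compute the statistic of Kwiatkowski et al. (1992),
$$D(\bar\rho)=\frac{\sum_{n=1}^T\{\sum_{t\le n}(z_t-\bar z)\}^2}{T\sum_{t=1}^T(z_t-\bar z)^2}.$$
Let $cv^D(\bar\rho)$ be its permutation critical value at level $\alpha/2$, defined as in Step 1.

**Step 3.** Call $\bar\rho$ *regular* if
$$cv_\alpha(\bar\rho)\le cv+\frac1{1+T|\bar\rho-1|}.$$
Put
$$C(\bar\rho)=\begin{cases}cv_\alpha(\bar\rho)&\text{if $\bar\rho$ is regular},\\ cv_{\alpha/2}(\bar\rho)&\text{if $\bar\rho$ is not regular and }D(\bar\rho)\le cv^D(\bar\rho),\\ -\infty&\text{otherwise.}\end{cases}$$
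The *exact test* rejects $H_0$ when $S>\widehat{cv}:=\sup_{\bar\rho\in\mathbb R}C(\bar\rho)$.

The usual two-step construction always spends part of the level on a confidence set. Step 3 does so only where the permutation critical value is too large. This is legitimate because regularity does not depend on the order of the residuals. As a supremum of a jointly Borel function, $\widehat{cv}$ is universally measurable.

**Theorem 3.** *The following statements hold for both versions.*

*(a) Suppose that $\omega=0$ and that $\varepsilon_1,\dots,\varepsilon_T$ are exchangeable given $y_0$. Then $P(S>\widehat{cv})\le\alpha$ for every $T$ and every $\rho\in\mathbb R$. No moment condition is needed.*

*(b) Let Assumptions 1 and 2 hold. If $H=H_{\rm t}$, or if $\psi=0$, then $\widehat{cv}\to_pcv$ and the exact test attains $\Pi_H$.*

*(c) Let Assumptions 1 and 2 hold, with $H=H_{\rm W}$ and any $\psi$. For fixed $a$ and $F$, the lower limit of the power tends to one as $\gamma+|\delta|\to\infty$.*

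In particular, if $\mathbb E\varepsilon_t^3=0$, the exact Wald test is strictly more powerful than Nishi's Wald test with known $\rho_T$, for every $a$, every $q$ and every $c\neq0$.

### 3.2 Improving the Bonferroni–Wald test

Let $\mathcal A$ be a finite grid and let $\alpha_1\in(0,1)$. Let $t_{\bar a}$ be the least squares t ratio, without an intercept, for the hypothesis $\rho_T=1+\bar a/T$. Nishi's confidence set $\mathrm{CI}$ consists of those $\bar a\in\mathcal A$ for which $t_{\bar a}$ lies between the $\alpha_1/2$ and $1-\alpha_1/2$ quantiles of its limit law under $a=\bar a$. The Bonferroni–Wald test rejects when
$$\min_{\bar a\in\mathrm{CI}}\big\{Z_1^*(1+\bar a/T)^2+Z_2^*(1+\bar a/T)^2\big\}>\chi_\alpha,\tag{3}$$
with $\min\emptyset=\infty$. We propose to reject when
$$\min_{\bar a\in\mathrm{CI}}Z_1^*(1+\bar a/T)^2+\Psi(Z_2)>\chi_\alpha .\tag{4}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, with any $a$ and any $\psi$. Under $H_0$, tests (3) and (4) have the same limiting rejection probability. The lower limit of the power of (4) is at least the limiting power of (3), and is strictly greater if $\gamma>0$. If $\gamma>0$ and $F$ is not normal, the adaptive version of (4) is strictly more powerful than the quadratic version.*

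**Remark 1.** Nishi selects $\alpha_1$ by a step function of a consistent estimator of $\psi$. Unless $\psi$ is a jump point, the selection is constant with probability tending to one, so Theorem 4 applies. Nishi's table can therefore be used for (4) without recalibration.

## 4 Bounds on Attainable Power

The next theorem shows that the restriction $\psi=0$ for the Wald test in Theorem 3(b) is necessary. It also shows that $I(F)$ cannot be replaced by a larger constant for the t test.

**Theorem 5.** *Let $F$ be as in Assumption 1, let $y_0=0$ and let $\lambda>0$.*

*(a) Suppose that $F$ has a density that is positive and $C^\infty$ on an open interval of probability one. For every $\epsilon>0$ there are a number $a_0$ and an alternative of the form (2), with $v_t$ bounded, for which*
$$\Pi_{\rm W}^*\ge\Phi(\lambda-\sqrt{\chi_\alpha})-\epsilon$$
*and the following holds. Every sequence of tests with asymptotic level $\alpha$ at the null with root $1+a_0/T$ and law $F$ has upper limiting power at most*
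$$\Phi\big(\lambda\sqrt{1-\psi^2}-n_\alpha\big)+\epsilon .$$

*(b) Suppose that $I(F)<\infty$. Let $v_t\sim N(0,1)$ be independent of $\varepsilon_t$, and let $T^{3/2}\omega_T^2=\gamma=2\sqrt2\,\lambda|a|/\sigma^2$. Every sequence of tests with the level property in Theorem 3(a) satisfies*
$$\limsup_{a\to-\infty}\ \limsup_{T\to\infty}\ P(\text{reject})\le\Phi\big(\lambda\sqrt{I(F)}-n_\alpha\big).$$
*For every $I$, $\;\Pi_{\rm t}(I)\to\Phi(\lambda\sqrt I-n_\alpha)$ as $a\to-\infty$.*

If $\psi\ne0$, the first bound in (a) exceeds the second when $\lambda$ is large and $\epsilon$ is small. Combined with Theorem 3, this gives a dichotomy for such $F$: the power function of the infeasible Wald test can be matched or exceeded at all alternatives (2) without knowledge of $a$ if and only if $\psi=0$.

## 5 Conclusion and Discussion

For the augmented t test, neither an unknown root nor a finite-sample guarantee costs any local power. For the Wald test with smooth $F$, the known-root benchmark is reachable exactly when the disturbances have zero skewness, and it can then be strictly exceeded.

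The results have some limits. The level guarantee covers all real roots, but the power results concern roots local to unity. For $\psi\neq0$, the test that dominates the Bonferroni–Wald test is the asymptotic test (4), and we do not claim that the exact Wald test does so. Theorem 5(b) is a bound as $a\to-\infty$ and is not a power envelope at fixed $a$. Finally, $\widehat{cv}$ is defined by the full permutation distribution and a supremum over the real line. We have not studied its numerical approximation or the finite-sample size of the power gains.

## References

Akharif, A., M. Fihri, M. Hallin and A. Mellouk (2020). Optimal pseudo-Gaussian and rank-based random coefficient detection in multiple regression. *Electronic Journal of Statistics* 14, 4207–4243.

Akharif, A. and M. Hallin (2003). Efficient detection of random coefficients in autoregressive models. *Annals of Statistics* 31, 675–704.

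Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 66, 379–386.

Campbell, J. Y. and M. Yogo (2006). Efficient tests of stock return predictability. *Journal of Financial Economics* 81, 27–60.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52, 865–872.

Chung, E. and J. P. Romano (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics* 41, 484–507.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* 37, 271–288.

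Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. *Journal of Econometrics* 133, 443–477.

Dufour, J.-M. and J. F. Kiviet (1998). Exact inference methods for first-order autoregressive distributed lag models. *Econometrica* 66, 79–104.

Dufour, J.-M. and R. Luger (2017). Identification-robust moment-based tests for Markov-switching in autoregressive models. arXiv:1701.00029.

Horváth, L. and L. Trapani (2019). Testing for randomness in a random coefficient autoregression model. *Journal of Econometrics* 209, 338–352.

Kwiatkowski, D., P. C. B. Phillips, P. Schmidt and Y. Shin (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. *Journal of Econometrics* 54, 159–178.

Lee, S. (1998). Coefficient constancy test in a random coefficient autoregressive model. *Journal of Statistical Planning and Inference* 74, 93–101.

Matthes, T. K. and D. R. Truax (1967). Tests of composite hypotheses for the multivariate exponential family. *Annals of Mathematical Statistics* 38, 681–697.

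McCabe, B. P. M. and R. J. Smith (1998). The power of some tests for difference stationarity under local heteroscedastic integration. *Journal of the American Statistical Association* 93, 751–761.

Nagakura, D. (2009). Testing for coefficient stability of AR(1) model when the null is an integrated or a stationary process. *Journal of Statistical Planning and Inference* 139, 2731–2745.

Nicholls, D. F. and B. G. Quinn (1982). *Random Coefficient Autoregressive Models: An Introduction*. Springer.

Nishi, M. (2023). Testing for coefficient randomness in local-to-unity autoregressions. arXiv:2301.04853. Journal version: *Econometric Theory* (2025). Section and theorem numbers refer to the arXiv version.

Nishi, M. and E. Kurozumi (2022). Stochastic local and moderate departures from a unit root and its application to unit root testing. Discussion Paper 2022-02, Hitotsubashi University.

Picchetti, P. (2026). Randomization inference for dynamic causal effects in short panels with autoregressive instruments. arXiv:2610.19075.

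Stein, C. (1956). Efficient nonparametric testing and estimation. *Proceedings of the Third Berkeley Symposium* 1, 187–195.

## Appendix A: Proofs of Results in Section 2

**Proof of Proposition 1.** (a) Suppose that $f$ is as stated. Then $f''=0$ almost everywhere on $\{f=0\}$, so $f''=sf$ with $s\in L^2(F)$. Let $g$ be a function admitted in the supremum, or $1$, or $x$. Integrate by parts against $g(x)\chi(x/n)$, where $\chi$ is a smooth cutoff equal to one near zero. The second derivatives of these products are bounded uniformly in $n$, so $\mathbb Eg''=\mathbb E[gs]$. Hence $s\perp1,x$ and
$$2\,\mathbb Eg''-\mathbb E(g^\perp)^2=\mathbb Es^2-\mathbb E(g^\perp-s)^2.\tag{A.1}$$
By the uniqueness theorem for Fourier transforms, our trigonometric functions span a dense subspace of $L^2(F)$. Thus $I(F)=\mathbb Es^2$.

Conversely, let $I(F)<\infty$. Optimizing over multiples of $g$ gives $(\mathbb Eg'')^2\le I(F)\mathbb Eg^2$. So $\mathbb Eg''=\mathbb E[gs]$ for some $s\in L^2(F)$ and all admitted $g$. Taking sines and cosines, the second distributional derivative of the measure $dF$ has the same Fourier transform as the finite measure $s\,dF$. The two are therefore equal. Hence $F$ has a continuous density $f$, and $f''=sf\in L^1$.

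(b) For $g=\beta x^2$ the criterion is $4\beta-\beta^2\sigma_\perp^2$, which has maximum $I_0$ at $\beta=2/\sigma_\perp^2$. If $I(F)=I_0$, then (A.1) forces $s=g^\perp$. That is, $f''=\{\beta(x-m)^2-C\}f$ for constants $m$ and $C$.

The function $h=\exp\{-\sqrt\beta(x-m)^2/2\}$ satisfies the same equation with $\sqrt\beta$ in place of $C$. From $\int hf''=\int h''f$ we get $C=\sqrt\beta$. So the Wronskian $h^2(f/h)'$ is constant. It must vanish, since otherwise $f/h$ would be negative in one tail. Thus $f$ is normal. For normal $F$, both $I(F)$ and $I_0$ equal $2/\sigma^4$. ∎

We treat the observed and the rebuilt series together, through an *urn model*. For each $T$, a deterministic list of $T$ pairs is put in uniformly random order, giving $(x_t,w_t)_{t\le T}$. From a deterministic $y_0$, let
$$y_t=(1+a_T/T+\omega_Tw_t)y_{t-1}+x_t .$$
Write $P_T$ for the average over $t$, and put $Y_t=y_{t-1}/\sqrt T$ and $\theta=\omega_T\sqrt T$. Let $r_T=T^{1/4}$ in the quadratic version and $r_T=T^{1/(4+\nu)}$ in the adaptive version. We assume the following, possibly along a subsequence.

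**(U1)** $y_0=o(\sqrt T)$, $\;a_T\to a$, $\;\sqrt TP_Tx\to\sigma s$ for some $s\in\mathbb R$, $\;P_Tx^j\to\mathbb E\varepsilon_t^j$ for $j=2,3,4$, and $\max_t|x_t|=o(r_T)$.

**(U2)** $\sqrt TP_Tw=O(1)$, $\;P_Tw^2\to1$, $\;P_Tw^4=O(1)$, $\;T^{3/2}\omega_T^2\to\gamma$ and $T\omega_TP_T(xw)\to\delta$.

If $\omega_T\equiv0$, we drop (U2) and set $w_t=0$ and $\gamma=\delta=0$. In either case $\theta=O(T^{-1/4})$. In the urn model, $W(r)=B(r)+sr$ for a Brownian bridge $B$, and $J,Q,\tau$ are built from this $W$. The symbol $O^*(\cdot)$ means $O_p(\cdot)$ up to a fixed power of $k+1$.

**Lemma A.1.** *Let $\xi_t$ be a function of the $t$-th pair, with $P_T\xi=0$. Let $h_t$ be a function of the first $t-1$ pairs, with $|h_t|\le1$. Then*
$$\mathbb E\max_{n\le T}\Big|\sum_{t\le n}h_t\xi_t\Big|\le4(TP_T\xi^2)^{1/2}.$$

**Proof.** The conditional mean $m_t$ of $\xi_t$ given the past is the mean of the $T-t+1$ remaining items. These form a simple random sample, so $\mathbb Em_t^2\le P_T\xi^2/(T-t+1)$. Hence $\sum\mathbb E|m_t|\le2(TP_T\xi^2)^{1/2}$. Doob's inequality gives the same bound for the expected maximum of the martingale $\sum h_t(\xi_t-m_t)$. ∎

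**Lemma A.2.** *For $j=1,2$, let $u^{(j)}_t$ be a function of $x_t$, which may depend on the list. Suppose that $P_Tu^{(j)}=P_T(xu^{(j)})=0$, $P_T(u^{(j)})^2=1$ and $\max_t|u_t^{(j)}|=o(\sqrt T)$. Then*
$$\Big(T^{-1/2}y_{\lfloor T\cdot\rfloor},\ T^{-1/2}\sum Y_tx_t,\ e_1^\top x,\ e_1^\top u^{(1)},\ e_2^\top u^{(2)}\Big)\Rightarrow\Big(\sigma J,\ \sigma^2\!\int J\,dW,\ \sigma\tau,\ N_1,\ N_2\Big).$$

**Proof.** Let $\xi_t=((x_t-P_Tx)/\sigma,u_t^{(1)},u_t^{(2)})^\top$. Passing to subsequences, assume that $P_T(u^{(1)}u^{(2)})\to\varrho$. We use two known results.

- Suppose that numbers with sum zero, sum of squares tending to one and maximum modulus tending to zero are put in random order. Then their partial sum process converges to a Brownian bridge (Billingsley, 1968, Theorem 24.1).
- Suppose that a $T\times T$ array $(d_{ij})$ has zero row and column sums and $\sum d_{ij}^2=T-1$. Then the distribution function of $\sum_td_{t\pi(t)}$ is within $CT^{-1}\sum|d_{ij}|^3$ of $\Phi$, for a universal constant $C$ (Bolthausen, 1984).

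The first result gives tightness of $T^{-1/2}\sum_{t\le T\cdot}\xi_t$. The second applies to $T^{-1/2}\sum h(t/T)^\top\xi_t$ for any step function $h$ with positive limiting variance, and its error bound is $O(\max|\xi_t|/\sqrt T)=o(1)$. So the partial sums converge to a vector Brownian bridge $(B,B_1,B_2)$. In it, $B$ is independent of $(B_1,B_2)$, and $B_1,B_2$ have correlation $\varrho$.

Next,
$$Y_{n+1}=Y_1+\frac{a_T}T\sum_{t\le n}Y_t+T^{-1/2}\sum_{t\le n}x_t+\omega_T\sum_{t\le n}w_tY_t .$$
Until $|Y|$ first exceeds $K$, the last term is uniformly $O_p(\omega_T\sqrt T)=o_p(1)$, by Lemma A.1 and (U2). Gronwall's inequality then shows that this exit has arbitrarily small limiting probability for large $K$. Continuity of the solution map gives $T^{-1/2}y_{\lfloor T\cdot\rfloor}\Rightarrow\sigma J$.

For $p\le2$, replace $Y_t^p$ in $T^{-1/2}\sum Y_t^p\xi_t$ by its value at the preceding point of a grid of mesh $1/m$ in $t/T$. Since $J$ is continuous, Lemma A.1 shows that the error vanishes in probability as $T\to\infty$ and then $m\to\infty$. These sums therefore converge jointly to the corresponding stochastic integrals.

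The Gram matrix of $(1,J,J^2)$ is almost surely nonsingular. Hence $\sqrt Te_{jt}$ is a polynomial in $Y_t$, of degree at most two, whose coefficients converge jointly with these sums. It follows that $e_1^\top x\Rightarrow\sigma\tau$ and $e_j^\top u^{(j)}\Rightarrow\int\bar e_j\,dB_j$. Given $B$, the last two integrals are centered and jointly normal. Because $\int\bar e_j=0$, their variances are one and their covariance is $\varrho\int\bar e_1\bar e_2=0$. ∎

Combining the polynomial form of $e_{jt}$ with Lemma A.1, after truncating $Y_t$, gives for $j=1,2$ and $p=0,1,2$
$$\max_t|e_{jt}|=O_p(T^{-1/2}),\qquad \sum_te_{jt}Y_t^p\xi_t=(P_T\xi)\sum_te_{jt}Y_t^p+O_p\big((P_T\xi^2)^{1/2}\big).\tag{A.2}$$
Here $\xi_t$ is any function of the $t$-th pair. Lemma A.1 bounds expectations, so (A.2) holds simultaneously for $O(k+1)$ such functions with $O^*$ in place of $O_p$.

**Lemma A.3.** *Let $z_t=x_t+\theta w_tY_t-L_t$, where $L_t=\ell_0+\ell_1Y_t$ and $\ell_0,\ell_1$ are arbitrary random variables of order $O_p(T^{-1/2})$. Then*

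*(a) $e_j^\top z=e_j^\top x-e_j^\top L+O_p(T^{-1/4})$;*

*(b) $\sum e_{1t}z_t^2=\sum e_{1t}x_t^2+2\theta P_T(xw)\sum e_{1t}Y_t+\theta^2P_Tw^2\sum e_{1t}Y_t^2+o_p(1)$;*

*(c) $e_2^\top u(z)=e_2^\top u(x)+\frac12K_T\theta^2\sum e_{2t}Y_t^2+o_p(1)$, where*
$$K_T=\frac{b(x)^\top P_T(w^2G''(x))}{\{b(x)^\top V(x)b(x)\}^{1/2}};$$

*(d) $u(x)$ satisfies the conditions of Lemma A.2.*

**Proof.** Part (a) follows from (A.2) and (U2).

Put $\Delta=z-x$, so that $(P_T\Delta^4)^{1/4}=O_p(T^{-1/4})$. Let $g$ be a coordinate of $G$. Then $|g'(x)|\le2|x|+k$, $|g''|\le2+k^2$ and $|g'''|\le k^3$. Expand $\sum e_{jt}g(z_t)$ to second order around $x_t$. The remainder is at most $k^3\max|e_{jt}|\sum|\Delta_t|^3=O^*(T^{-1/4})$. By (A.2),
$$\sum e_{jt}\Delta_tg'(x_t)=\theta P_T(wg')\sum e_{jt}Y_t-(P_Tg')\,e_j^\top L+O^*(T^{-1/4}),\tag{A.3}$$
$$\sum e_{jt}\Delta_t^2g''(x_t)=\theta^2P_T(w^2g'')\sum e_{jt}Y_t^2+O^*(T^{-1/4}).$$
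In the second line, the terms containing $L_t$ are bounded in absolute value by $O^*(T^{1/2}(|\theta|T^{-1/2}+T^{-1}))$.

For $j=1$ and $g=x^2$, we have $P_Tg'=O(T^{-1/2})$ and $e_1^\top L=O_p(1)$. This proves (b). For $j=2$, both leading terms in (A.3) vanish, because $e_2\perp1,Y$. Hence
$$\sum e_{2t}G(z_t)=\sum e_{2t}G(x_t)+\tfrac12\theta^2P_T(w^2G'')\sum e_{2t}Y_t^2+O^*(T^{-1/4}).\tag{A.4}$$

We now control the estimated coefficients. By Hölder's inequality, $G(z)-G(x)$ has $L^2(P_T)$ norm $O^*(T^{-1/4})$. So $V$, $d$ and the slopes in the regression of $G$ on $(1,x)$, which are all $O^*(1)$, change by $O^*(T^{-1/4})$ when $x$ is replaced by $z$.

Index the quadratic coordinate by $0$, so that $V_{00}\to\sigma_\perp^2$. For any vector $\beta=(\beta_0,\beta_1^\top)^\top$, the triangle inequality gives
$$|\beta_0|V_{00}^{1/2}\le(\beta^\top V\beta)^{1/2}+\sqrt k\,|\beta_1| .$$
Therefore $\|(V+\Lambda_k)^{-1}\|=O^*(1)$ at both $x$ and $z$. The quadratic coordinate is not penalized, so $(Vb)_0=d_0=2$. By the Cauchy–Schwarz inequality,
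$$b^\top Vb\ge4/V_{00}.$$
Consequently $b/(b^\top Vb)^{1/2}$ is $O^*(1)$, and it changes by $O^*(T^{-1/4})$ when $x$ is replaced by $z$. By (A.2), $\sum e_{2t}G(x_t)$ and $e_2^\top x$ are $O^*(1)$, and so is the drift in (A.4). Combining these facts with (a) and (A.4) proves (c), since $k=O(\log T)$.

In (d), the moment conditions hold by construction. Also $\max|u_t(x)|$ is at most a constant times a power of $k+1$ times $1+\max x_t^2$. By (U1) this is $o(\sqrt T)$. ∎

**Proof of Theorem 1.** We first work in the urn model. The vector $\hat z$ is the residual of $x_t+\theta w_tY_t$ on $(1,Y_t)$. By Lemma A.1 the coefficients of this regression are $O_p(T^{-1/2})$, so Lemma A.3 applies to $\hat z$. It also applies to $z(1+\bar a/T)$, with $L_t=(\bar a-a_T)T^{-1/2}Y_t$. In both cases the first four sample moments converge to those of $F$.

Let $u^{(1)}$ be the quadratic version of $u(x)$, and let $u^{(2)}$ be the version under study. Lemmas A.2 and A.3(c) give the decomposition of $Z_2$, with $Z_2^\circ\Rightarrow N_2$.

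The slope of $x_t^2$ on $x_t$ tends to $\psi\sigma_\eta/\sigma$, and the residual is $V_{00}^{1/2}u_t^{(1)}$. So for either choice of $z$, Lemma A.3(b) gives
$$\sum e_{1t}z_t^2\Rightarrow\psi\sigma_\eta\tau+\sigma_\perp(N_1+\mu_1).$$
This yields the limit of $Z_1$. By Lemma A.3(a),
$$e_1^\top z(1+\bar a/T)\Rightarrow\sigma\tau-(\bar a-a)\sigma\|\tilde J\|,\qquad e_2^\top z(1+\bar a/T)=e_2^\top x+o_p(1).$$
Moreover, $\hat\sigma_*^2$ differs from the sample variance of $z^{2*}$ by $O_p(1/T)$, so it tends to $\sigma_\eta^2$. Together with (A.4), this gives the statements about $Z_1^*$ and $Z_2^*$.

Now let Assumptions 1 and 2 hold. Given $y_0$ and the unordered pairs, the sample is an urn model with $(x,w)=(\varepsilon,v)$. The laws of large numbers and Chebyshev's inequality show that (U1) and (U2) hold in probability, except that $\sqrt TP_T\varepsilon/\sigma$ converges only in law, to $s\sim N(0,1)$. In particular, $T\omega_T\{P_T(\varepsilon v)-\mathbb E[\varepsilon_tv_t]\}=O_p(T^{-1/4})$.

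Along subsequences, apply Skorokhod's representation to the finitely many normalized quantities in (U1) and (U2), and draw the lists conditionally on them. The conditions then hold almost surely. Dominated convergence gives the unconditional limits, in which $W(r)=B(r)+sr$ is a standard Brownian motion.

It remains to bound $K_T$. For $k=0$, $K_T=2P_Tv^2/V_{00}^{1/2}\to_p\sqrt{I_0}$. In the adaptive version we may assume that $\omega_T\not\equiv0$, since otherwise $K_T$ can be chosen freely. Assumption 3 and Chebyshev's inequality give $P_T\{(v^2-1)G''(\varepsilon)\}=O^*(T^{-\nu}+T^{-1/2})$. Since $b^\top Vb\le b^\top d$,
$$K_T\ge(b^\top d)^{1/2}-o_p(1),\qquad b^\top d=\max_\beta\{2\beta^\top d-\beta^\top(V+\Lambda_k)\beta\}.$$
Insert the coefficients of a fixed admitted function $g$ for $\beta$. The expression in braces tends in probability to $2\mathbb Eg''-\mathbb E(g^\perp)^2$, which exceeds $I$ for a suitable $g$ whenever $I<I(F)$. ∎

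**Proof of Theorem 2.** (a) Each $H$ is continuous and strictly increasing in $z_2$, so the limit statistics have no atoms. The null and quadratic cases follow from Theorem 1. In the adaptive version, replace $K_T$ by $\sqrt I$ with $I<I(F)$. With probability tending to one, this does not increase the statistic. The lower limit of the power is thus at least $\Pi_H(I)$. Let $I\uparrow I(F)$.

(b) For $r>0$, the regions $\{\Psi(z)>r\}$ and $\{z^2>r\}$ have the same probability under $N(0,1)$, and the first is an upper half-line. By the Neyman–Pearson lemma and its uniqueness part,
$$P\{\Psi(N_2+\mu)>r\}>P\{(N_2+\mu)^2>r\}\qquad(r>0,\ \mu>0).\tag{A.5}$$
Equality holds if $\mu=0$ or $r\le0$. Apply (A.5) conditionally on $(J,N_1)$, with $r=\chi_\alpha-(N_1+\mu_1)^2$, which is positive with positive probability. The remaining claims follow from the monotonicity of $H$ and from $\|Q\|>0$. ∎

## Appendix B: Proofs of Results in Section 3

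**Proof of Theorem 3.** (a) At the true root, $z(\rho)=\varepsilon$. Condition on $y_0$ and the unordered disturbances. The observed series then has the law of $y^\pi$ for a uniform permutation $\pi$. The three critical values at $\rho$ are fixed by the conditioning, and so is the regularity of $\rho$.

Rejection implies $S>C(\rho)$. If $\rho$ is regular, this event has conditional probability at most $\alpha$. Otherwise it is contained in
$$\{S>cv_{\alpha/2}(\rho)\}\cup\{D(\rho)>cv^D(\rho)\},$$
whose conditional probability is also at most $\alpha$.

(b) Write $\bar\rho=1+\bar a/T$ and $h=a-\bar a$, so that
$$z_t(\bar\rho)=\varepsilon_t+\theta v_tY_t+hT^{-1/2}Y_t.\tag{B.1}$$
Fix $\epsilon>0$.

*Nearby roots.* Fix $M>|a|$. Uniformly in $|\bar a|\le M$, the last two terms of (B.1) have $L^4(P_T)$ norm $O_p(T^{-1/4})$, and hence maximum $O_p(1)$. By Lemma A.1,
$$\sqrt TP_Tz(\bar\rho)=\sqrt TP_T\varepsilon+hP_TY+o_p(1).$$
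So there are a constant $K$ and a sequence $\epsilon_T\to0$ with the following property. For large $T$, with probability at least $1-\epsilon$, all lists $x=z(\bar\rho)$ with $|\bar a|\le M$ satisfy
$$|\sqrt TP_Tx|\le K,\qquad \frac{|y_0|}{\sqrt T}+\sum_{j=2}^4|P_Tx^j-\mathbb E\varepsilon_t^j|+\frac{\max|x_t|}{r_T}\le\epsilon_T.\tag{B.2}$$

Take any deterministic sequence of triples $(\bar a,y_0,x)$ with $|\bar a|\le M$ that satisfies (B.2). Every subsequence has a further subsequence along which (U1) holds. The rebuilt series is then an urn model with $\omega_T\equiv0$. By the first part of the proof of Theorem 1, the permutation law of $S$ converges to the law of
$$H\big(\psi\tau+\sqrt{1-\psi^2}\,N_1,\ N_2\big).\tag{B.3}$$
If $H=H_{\rm t}$ or $\psi=0$, this law is $N(0,1)$ or $\chi^2(2)$, whatever the limits of $\bar a$ and $\sqrt TP_Tx$. Hence $cv_\alpha\to cv$ uniformly over such triples. Since $\epsilon$ is arbitrary,
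$$\sup_{|\bar a|\le M}|cv_\alpha(\bar\rho)-cv|\to_p0.\tag{B.4}$$
The tolerance in Step 3 is at least $1/(1+M)$ on this range. So all these roots are regular with probability tending to one.

*Distant roots.* For any list with sample variance $\hat\sigma^2$, the centered sum of the first $n$ permuted items has variance $n(T-n)\hat\sigma^2/(T-1)$. The permutation mean of $D$ is therefore at most $(T+1)/(6T)\le1/3$. By Markov's inequality, $cv^D(\bar\rho)\le2/(3\alpha)$ for all $\bar\rho\in\mathbb R$.

Define the seminorm
$$\mathcal N(x)=T^{-1}\Big[\sum_n\Big\{\sum_{t\le n}(x_t-\bar x)\Big\}^2\Big]^{1/2},$$
so that $D^{1/2}=\mathcal N(z)/\mathrm{sd}(z)$. The variables $\mathcal N(z(\rho_T))$, $\mathrm{sd}(z(\rho_T))$ and $\mathrm{sd}(Y)$ converge in law. Also $\mathcal N(T^{-1/2}Y)\Rightarrow\sigma\|\int_0^\cdot\tilde J\|$, which is almost surely positive.

Choose $K_1$ so that, for large $T$ and with probability at least $1-\epsilon$, the first three variables are at most $K_1$ and the last is at least $1/K_1$. On this event, (B.1) gives, for all $\bar\rho$ at once,
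$$D(\bar\rho)^{1/2}\ge\frac{|h|/K_1-K_1}{K_1+K_1|h|/\sqrt T}.$$
The right side increases in $|h|$. For all large $M$, and then all large $T$, we obtain $D(\bar\rho)>2/(3\alpha)$ whenever $|\bar a|>M$. Such a root is either regular or has $C(\bar\rho)=-\infty$. In both cases
$$C(\bar\rho)\le cv+1/(1+M).\tag{B.5}$$

Since $M$ can be taken arbitrarily large, (B.4) and (B.5) give $\widehat{cv}\to_pcv$. If $\psi=0$, then $Z_1$ has the same joint limit as $Z_1^*(\rho_T)$ in Theorem 1. If $H=H_{\rm t}$, the first coordinate plays no role. The proof of Theorem 2(a) now shows that the exact test attains $\Pi_H$.

(c) Bound (B.5) did not use $\psi=0$. By Itô's formula,
$$\tau\|\tilde J\|=\tfrac12(J(1)^2-1)-J(1)\int J-\bar a\|\tilde J\|^2$$
in (B.3). The law (B.3) is thus continuous in $(\bar a,s)$, and these laws are tight over compact sets. This bounds $cv_{\alpha/2}(\bar\rho)$ for large $T$, uniformly over (B.2) and $|\bar a|\le M$.

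The constants $K_1,M,K$ were chosen from limit laws that do not involve $(\gamma,\delta)$. Hence $\limsup P(\widehat{cv}>C)\le2\epsilon$ for a constant $C$ that does not depend on $(\gamma,\delta)$. By Theorem 1, the lower limit of the power is at least
$$P\Big\{\big(\psi\tau+\sqrt{1-\psi^2}(N_1+\mu_1)\big)^2+\Psi\big(N_2+\mu_2(I_0/2)\big)>C\Big\}-2\epsilon .$$
The linear map $(\delta,\gamma)\mapsto(\mu_1,\mu_2)$ is almost surely invertible, and $\mu_2\ge0$. So the probability tends to one as $\gamma+|\delta|\to\infty$. ∎

**Proof of Theorem 4.** By Lemmas A.1 and A.2, jointly with the limits in Theorem 1,
$$t_{\bar a}\Rightarrow\big\{\tfrac12(J(1)^2-1)-\bar a\|J\|^2\big\}\big/\|J\| .$$
This limit has no atoms, because each of its level sets lies in the zero set of a nonzero polynomial functional of the Gaussian process $J$. Hence $\mathrm{CI}$ converges in law to a set $\mathrm{CI}(J)$, and
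$$\min_{\bar a\in\mathrm{CI}}Z_1^*(1+\bar a/T)^2\Rightarrow R:=\min_{\bar a\in\mathrm{CI}(J)}\Big(N_1+\mu_1+\frac{\psi(\bar a-a)\|\tilde J\|}{\sqrt{1-\psi^2}}\Big)^2 .$$
The pair $(J,R)$ is independent of $N_2$.

The limiting rejection probability of (3) is $P\{R+(N_2+\mu_2(I_0))^2>\chi_\alpha\}$. That of (4) is $P\{R+\Psi(N_2+\mu_2(I_0))>\chi_\alpha\}$ in the quadratic version, and under $H_0$ in both versions. For the adaptive version, the argument for Theorem 2(a) gives the same expression with $I(F)$ as a lower bound, interpreted as a limit if $I(F)=\infty$.

Now apply (A.5) conditionally on $(J,R)$. The inequalities are strict for $\gamma>0$ provided that $P(R<\chi_\alpha)>0$. By Girsanov's theorem, the laws of $J$ for different $a$ are equivalent. Under $a=\bar a\in\mathcal A$, the set $\mathrm{CI}(J)$ contains $\bar a$ with probability $1-\alpha_1$. It is therefore nonempty with positive probability under every $a$. Since $N_1$ has full support, $P(R<\chi_\alpha)>0$. The last claim follows from Proposition 1(b). ∎

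## Appendix C: Proofs of Results in Section 4

For a random variable $\Lambda$, define
$$\mathcal B(\Lambda)=\int_0^\infty\{P(e^\Lambda>x)-\alpha\}_+\,dx .$$

**Lemma C.1.** *Suppose that the log likelihood ratio of an alternative to a null converges in law to $\Lambda$ under the null. Then tests of asymptotic level $\alpha$ have upper limiting power at most $1-\mathcal B(\Lambda)$. The functional $\mathcal B$ is lower semicontinuous under convergence in law, and $1-\mathcal B(\Lambda)=\Phi(m-n_\alpha)$ if $\Lambda\sim N(-m^2/2,m^2)$ with $m>0$.*

**Proof.** For a test $\phi$ and likelihood ratio $L$, the type II error is at least
$$\mathbb E_0[(1-\phi)L]\ge\int_0^\infty\{P_0(L>x)-\mathbb E_0\phi\}_+\,dx .$$
Fatou's lemma and the portmanteau theorem give the first two claims. In the normal case, $\mathcal B=\mathbb E[e^\Lambda;\ \Lambda\le mn_\alpha-m^2/2]=\Phi(n_\alpha-m)$. ∎

If $a=-A<0$, the process $\sqrt{2A}\,J(\cdot/A)$ is an Ornstein–Uhlenbeck process with standard normal stationary law. By the ergodic theorem, as $A\to\infty$,
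$$\sqrt{2A}\,\|J\|,\quad\sqrt{2A}\,\|\tilde J\|,\quad\sqrt2A\,\|Q\|,\quad\sqrt2A\,\|J^2-(2A)^{-1}\|\ \to_p\ 1.\tag{C.1}$$

**Proof of Theorem 5(a).** Let $f$ be the density and $\mathcal I$ the interval. For $g\in C_c^\infty(\mathcal I)$, put $s_g=-(gf)'/f$. A function orthogonal to every $s_g$ has zero distributional derivative on $\mathcal I$. So the $s_g$ are dense in the mean-zero subspace of $L^2(F)$.

Approximate the function $\lambda\sigma_\perp(x^2-\sigma^2)/\sigma_\eta^2$ and rescale. This gives a $g$ for which $m_g:=(\mathbb Es_g^2)^{1/2}$ is arbitrarily close to $\lambda\sqrt{1-\psi^2}$ and
$$2\,\mathbb E[\varepsilon_tg(\varepsilon_t)]=\mathbb E[\eta_ts_g(\varepsilon_t)]=\lambda\sigma_\perp .$$

Choose $h\in C_c^\infty(\mathcal I)$ with $\mathbb Eh^2=1$, and let $\xi_t$ be independent symmetric signs. For $A,c>0$, put $\ell=\sqrt{2A}/\sigma$, $a_0=-A$ and $a=a_0+\ell\,\mathbb Eg$. The alternative has root $1+a/T$, $\omega_T=cT^{-3/4}$ and
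$$v_t=\frac{\ell}{cT^{1/4}}\{g(\varepsilon_t)-\mathbb Eg\}+p_Th(\varepsilon_t)\xi_t ,$$
where $p_T\to1$ is chosen, for large $T$, to give unit variance. This is of the form (2), with $\delta=\ell\lambda\sigma_\perp/2$.

Let $c\to0$ and then $A\to\infty$. Since $a/a_0\to1$, (C.1) gives $\mu_1\to_p\lambda$. The first bound follows from $\Pi_{\rm W}^*\ge P(N_1+\mu_1>\sqrt{\chi_\alpha})$.

For the second bound, put $z_t=y_t-(1+a_0/T)y_{t-1}$. Under the alternative,
$$z_t=\varepsilon_t+u_1g(\varepsilon_t)+u_2h(\varepsilon_t)\xi_t,\qquad u_1=\ell Y_tT^{-1/2},\quad u_2=cp_TY_tT^{-1/4}.$$
For small $u_1,u_2$ and either sign, the map $\varepsilon_t\mapsto z_t$ is a smooth diffeomorphism of $\mathcal I$ that equals the identity outside a fixed compact set. The ratio of the conditional density of $z_t$ to $f$ is therefore smooth in $(u_1,u_2)$, and it is even in $u_2$. Uniformly in $z$, it equals
$$1+u_1s_g+u_2^2\tilde s_h+O(u_1^2+|u_1u_2|+|u_2|^3),\qquad \tilde s_h=\frac{(h^2f)''}{2f}.$$

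Work under the null and stop when $|Y_t|$ exceeds a large constant. The functions $s_g$ and $\tilde s_h$ are bounded and have mean zero. So the remainder has conditional mean zero, and it is $O(T^{-3/4})$. Its sum over $t$ is $o_p(1)$. Expand the logarithm to second order, and apply Donsker's theorem with the Riemann sum argument of Lemma A.2. The log likelihood ratio converges to
$$\Lambda=\mathcal M-\tfrac12\langle\mathcal M\rangle,\qquad \mathcal M=\ell\sigma\int J\,dW_g+c^2\sigma^2\int J^2\,dW_h .$$
Here $J$ has parameter $a_0$, and $(\sigma W,W_g,W_h)$ is the Brownian limit of the normalized partial sums of $(\varepsilon_t,s_g,\tilde s_h)$.

As $c\to0$ and then $A\to\infty$, (C.1) gives $\langle\mathcal M\rangle\to_pm_g^2$. The martingale central limit theorem gives $\Lambda\Rightarrow N(-m_g^2/2,m_g^2)$. Choose $g$, then a large $A$, then a small $c$, and apply Lemma C.1. ∎

**Proof of Theorem 5(b).** By (C.1), $\mu_2(I)\to_p\lambda\sqrt I$, which gives the limit of $\Pi_{\rm t}(I)$.

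For the bound, let $f_u$ be the convolution of $f$ with the $N(0,u)$ density $\varphi_u$, and put $R_u=f_u''/\sqrt{f_u}$. Let $R_0=f''/\sqrt f$ on $\{f>0\}$ and $R_0=0$ elsewhere. By the Cauchy–Schwarz inequality, $R_u^2\le R_0^2*\varphi_u$. As $u\downarrow0$, the right side converges to $R_0^2$ in $L^1$ and almost everywhere, and $R_u\to R_0$ almost everywhere. Hence $R_u\to R_0$ in $L^2(dx)$. The heat equation gives
$$\sqrt{f_u}-\sqrt{f_{u'}}=\tfrac14\int_{u'}^uR_r\,dr.\tag{C.2}$$

Let $a=-A$ and $m=\sigma^2/(2A)$. Take as null the autoregression with root $\rho_T$ and disturbance density $f_{u_0}$, where $u_0=\gamma m/\sqrt T$. The tests have level $\alpha$ at this null. Under the alternative, $z_t=z_t(\rho_T)$ has conditional density $f_{u_t}$ with $u_t=\gamma Y_t^2/\sqrt T$.

Put $s_T=f_{u_0}''/f_{u_0}$. Under the null, $s_T(z_t)$ has mean zero and variance tending to $I(F)$. Its squares are uniformly integrable, because $R_{u_0}\to R_0$ and $\sqrt{f_{u_0}}\to\sqrt f$ in $L^2(dx)$. After stopping as in part (a), (C.2) gives
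$$\zeta_t:=(f_{u_t}/f_{u_0})^{1/2}(z_t)-1=\frac{\gamma(Y_t^2-m)}{4\sqrt T}\,s_T(z_t)+\varrho_t,$$
where the conditional second moment of $\varrho_t$ is uniformly $o(1/T)$.

Write $\mathbb E_{t-1}$ for the conditional expectation under the null. Since $f_{u_0}>0$, we have $\mathbb E_{t-1}\zeta_t=-\frac12\mathbb E_{t-1}\zeta_t^2$. Uniform integrability gives $\max|\zeta_t|\to_p0$ and $\sum\zeta_t^2=\sum\mathbb E_{t-1}\zeta_t^2+o_p(1)$. The log likelihood ratio is therefore
$$2\sum\log(1+\zeta_t)=2\sum(\zeta_t-\mathbb E_{t-1}\zeta_t)-2\sum\mathbb E_{t-1}\zeta_t^2+o_p(1)\Rightarrow\mathcal M-\tfrac12\langle\mathcal M\rangle .$$
Here $\mathcal M=\frac\gamma2\int(\sigma^2J^2-m)\,dW_s$, and $W_s$ is a Brownian motion with variance $I(F)$. By (C.1), $\langle\mathcal M\rangle\to_p\lambda^2I(F)$ as $A\to\infty$. The martingale central limit theorem and Lemma C.1 complete the proof. ∎
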